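# A Short Proof of Asymptotic Normality for Prediction-Powered Adaptive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Prediction-Powered Adaptive Inference (PPAI) estimator of Sargent, Sun, Zhang, and Liu combines contextual bandit data with AI predictions on unlabeled contexts. Their main theorem states that it is asymptotically normal. We give a short, self-contained proof that needs no martingale limit theorem and no second derivatives. One lemma couples the adaptive experiment to an i.i.d. experiment run under the limiting policy. One inequality then yields consistency, the $\sqrt T$ rate, and the existence of a root. The proof works under weaker moment and smoothness conditions, and it allows the policy to use the unlabeled data. We also make explicit two conventions on which the original proof relies, and show that the theorem is false without either.

## 1. Introduction

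Contextual bandits let an experimenter revise treatment probabilities as outcomes arrive. The observations are then dependent, which complicates inference. When outcomes are costly, one would also like to use a pretrained model's predictions without assuming that they are accurate.

Sargent et al. (2026a), henceforth SSZL, address both needs with the PPAI estimator. Their confidence intervals and efficiency guarantees rest on its asymptotic normality (their Theorem 3.7). Their proof handles the dependence three separate times: in a bracketing argument for the score, in a martingale law of large numbers for the Jacobian, and in a martingale central limit theorem (CLT). It also bounds the second derivatives and treats existence and consistency separately.

This leads to our question: *can the dependence be removed once, at the start, so that only i.i.d. limit theorems and calculus remain?*

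It can. Run the adaptive policy and its limit on the same contexts with the same uniform random numbers. The limiting policy produces i.i.d. data. The differences between the two sequences of inverse propensity weights are orthogonal and tend to zero in mean square, so they are negligible even on the $\sqrt T$ scale.

This note makes three **contributions**.

1. (**Coupling**) A single comparison transfers both the CLT and the uniform law of large numbers from i.i.d. data to bandit data (Lemma B.1). There is no Lindeberg condition to verify.

2. (**Linearization**) We apply the uniform law to the Jacobian instead of the score. The resulting inequality (11) holds on the whole parameter set. It replaces the consistency argument, the second-order expansion, and the construction of an approximate root.

3. (**Scope**) We obtain the same limit law with two moments of the score instead of four, one derivative instead of two, and no bounds on conditional moments. We also show that an exact root exists with probability tending to one.

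### 1.1. Related Work

Our proof draws on three lines of research.

**Prediction-Powered and Adaptive Inference.** PPAI joins the estimating equation of PPI++ (Angelopoulos et al., 2023) with the inverse propensity weighting of Guo & Xu (2025), whose proof SSZL adapt. Guo & Xu (2026) extend the labeled-only theory to decaying sampling probabilities, which we do not consider. Sargent et al. (2026b) prove an analogue of the PPAI theorem for model ranking, in which the policy may already use the unlabeled sample. They do so by placing both samples in one martingale array and applying a martingale CLT. In our proof, this extension needs no further argument.

**Coupling in Batched Experiments.** Comparing an adaptive design with a nonadaptive limit is not a new idea. Building on the two-stage designs of Hahn et al. (2011), Li & Owen (2023) generate treatments from uniform variables and compare a batch adaptive experiment with a counterfactual one under the limiting propensities. Closest to our argument, Kluger & Bates (2026) replace dependent weights by independent ones in order to apply the ordinary CLT to a prediction-powered estimator. They require no rate of policy convergence, and they linearize by symmetrization and chaining, which covers nonsmooth convex losses. These results have a fixed number of batches, so they do not contain the PPAI theorem. We use the same idea for a policy that changes at every round, and for the uniform law as well as the CLT.

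**Estimating Equations.** Uniform convergence of the Jacobian is a classical route to the roots of estimating equations (Foutz, 1977; Jacod & Sørensen, 2018). Finding a root by minimizing a squared norm is a device from the proof of the inverse function theorem in Spivak (1965).

### 1.2. I.I.D. Background

The only limit theorems we take as given are the law of large numbers and the multivariate CLT for i.i.d. vectors, together with Slutsky's theorem and the continuous mapping theorem. We reprove the classical i.i.d. uniform law (Jennrich, 1969) as Lemma B.2.

We also use one measurability fact (Jennrich, 1969, Lemma 2). A real function that is measurable in the data, and continuous in a parameter ranging over a compact subset of $\mathbb R^d$, has a measurable minimizer.

## 2. Problem Setting

Let $\mathcal P$ be the joint law of a context $X$ and potential outcomes $\{Y(b)\}_{b\in\mathcal A}$. The unlabeled contexts $\tilde X_1,\tilde X_2,\dots$ are i.i.d. copies of $X$. Let $\mathcal H_t$ be generated by the unlabeled contexts and $(X_s,A_s,Y_s)_{s\le t}$. In round $t$:

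1. The vector $(X_t,\{Y_t(b)\}_{b\in\mathcal A})\sim\mathcal P$ is drawn independently of $\mathcal H_{t-1}$, and $X_t$ is observed.
2. An action $A_t$ is drawn from the policy $\pi_t(\cdot\mid X_t,\mathcal H_{t-1})$.
3. The reward $Y_t=Y_t(A_t)$ is observed.

SSZL treat the special case in which the unlabeled contexts are independent of the whole experiment.

Fix an action $a$ and a predictor $f$ of its reward. Put
$$
Z=(X,Y(a)),\quad Z_t=(X_t,Y_t(a)),\quad p_t=\pi_t(a\mid X_t,\mathcal H_{t-1}),\quad W_t=\frac{1\{A_t=a\}}{p_t}.
$$
For functions $h(x,y)$ and $k(x)$, define
$$
Ph=\mathbb E h(Z),\qquad P_Th=\frac1T\sum_{t=1}^T W_t\,h(Z_t),\qquad Q_Nk=\frac1N\sum_{i=1}^N k(\tilde X_i).
$$
We also regard functions of $x$ as functions of $(x,y)$. The average $P_Th$ is observable, because $W_th(Z_t)=W_th(X_t,Y_t)$.

Let $g(x,y;\theta)\in\mathbb R^d$ be a measurable score, with $\theta\in\mathbb R^d$. Write
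$$
g_\theta(x,y)=g(x,y;\theta),\qquad g^f_\theta(x)=g(x,f(x);\theta),\qquad G(\theta)=Pg_\theta .
$$
The target $\theta^*$ satisfies $G(\theta^*)=0$. The PPAI estimating function, equation (8) of SSZL, is
$$
G_T(\theta)=P_Tg_\theta+\lambda_T\,(Q_N-P_T)\,g^f_\theta. \tag{1}
$$
As in SSZL, $N=N(T)$ satisfies $T/N\to r\in[0,\infty)$, and the data-dependent weights $\lambda_T$ converge in probability to a constant $\bar\lambda$. Throughout, $\nabla$ is the Jacobian in $\theta$, $\|\cdot\|$ is the Euclidean or operator norm, and $v^{\otimes2}=vv^\top$.

### 2.1. Warm-Up: The Least Squares Score

For $g(x,y;\theta)=x(y-x^\top\theta)$, the function $G_T$ is affine. When its constant Jacobian is invertible, its root satisfies
$$
\hat\theta_T-\theta^*=-(\nabla G_T)^{-1}G_T(\theta^*).
$$
We therefore need a CLT for $G_T(\theta^*)$ and a law of large numbers for $\nabla G_T$. The general case needs the same two facts, with the second holding uniformly in $\theta$.

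Both will follow from one computation. Let $U$ be uniform on $(0,1)$, and set $w_p=1\{U\le p\}/p$ for $p\in(0,1]$. Then $\mathbb Ew_p=1$ and $\mathbb E[w_pw_q]=1/\max(p,q)$. Hence
$$
\mathbb E[w_p-w_q]=0,\qquad \mathbb E[(w_p-w_q)^2]=\Big|\frac1p-\frac1q\Big|. \tag{2}
$$
Changing a propensity slightly, with $U$ held fixed, thus creates no bias and little variance.

## 3. Asymptotic Normality under a General Score Function

Let $\Theta=\{\theta:\|\theta\|\le R_\theta\}$, and abbreviate $g_*=g_{\theta^*}$ and $g^f_*=g^f_{\theta^*}$. The first three assumptions are those of SSZL.

**Assumption 3.1** (Policy convergence). For some fixed policy $\bar\pi$, we have $p_t-\bar\pi(a\mid X_t)\xrightarrow{p}0$.

**Assumption 3.2** (Minimum sampling probability). For some constant $\pi_{\min}>0$, we have $p_t\ge\pi_{\min}$ almost surely for every $t$.

**Assumption 3.3** (Unconfoundedness). Given $(\mathcal H_{t-1},X_t)$, the action $A_t$ is independent of $\{Y_t(b)\}_{b\in\mathcal A}$.

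The other three concern the score.

**Assumption 3.4** (Identification). The point $\theta^*$ is interior to $\Theta$ and is the only zero of $G$ in $\Theta$.

**Assumption 3.5** (Second moments). $P\|g_*\|^2<\infty$ and $P\|g_*^f\|^2<\infty$.

**Assumption 3.6** (Smoothness). The score is continuously differentiable in $\theta$, and $J=\mathbb E\nabla g(X,Y(a);\theta^*)$ is nonsingular. Moreover, $\sup_{\theta\in\Theta}\|\nabla g(x,y;\theta)\|\le\phi(x,y)$, where $\mathbb E\phi(X,Y(a))<\infty$ and
$$
\mathbb E\,\phi(X,f(X))<\infty. \tag{3}
$$

We say that a sequence $\hat\theta_T$ *solves the estimating equation* if
$$
\hat\theta_T\in\Theta\ \text{ for all }T,\qquad G_T(\hat\theta_T)=o_p(T^{-1/2}). \tag{4}
$$

Apart from (3), all these assumptions follow from the ones printed in SSZL. Displays (3) and (4) record two conventions of their proof.

- Their Lemma B.1 handles the predicted score by repeating the argument for the true score. That argument uses $\mathbb E[\phi(X,f(X))^2]<\infty$, which is stronger than (3).
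- Their estimating equation is displayed as an equality, but the same lemma solves it in the sense of (4). Sargent et al. (2026b) state this convention explicitly.

Section 4 shows that the printed statement is false without either convention.

**Theorem 3.7** (Asymptotic normality; SSZL). *Under Assumptions 3.1–3.6, there is an estimator sequence satisfying (4), and it can be chosen so that $\mathbb P(G_T(\hat\theta_T)=0)\to1$. Every sequence satisfying (4) obeys*
$$
\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma_{\bar\lambda}), \tag{5}
$$
*where*
$$
\begin{aligned}
\Sigma_{\bar\lambda}&=J^{-1}\big(\bar\lambda^2r\operatorname{Cov}(g^f_*(X))+V\big)J^{-\top},\\
V&=\mathbb E\left[\frac{(g_*(Z)-\bar\lambda g^f_*(X))^{\otimes2}}{\bar\pi(a\mid X)}\right]-\bar\lambda^2(Pg_*^f)^{\otimes2}.
\end{aligned} \tag{6}
$$

The proof is in Appendix A, and its lemmas are in Appendix B. Adaptivity enters only through Lemma B.1. The coupling there also explains (6): it is the sandwich variance of the i.i.d. experiment that follows $\bar\pi$ from the first round.

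## 4. Counterexamples

Both examples have $d=1$, a single action (so $p_t=1$), $f\equiv0$, $N=T$, $R_\theta=1$, and $\theta^*=0$. Both satisfy Assumptions 3.1–3.6 as printed in SSZL. Write $\bar Y_T=T^{-1}\sum_{t\le T}Y_t$.

### 4.1. Exact Roots Need Not Exist

Take $g(x,y;\theta)=y-\theta$ and $\lambda_T=0$, with $Y$ standard normal and independent of $X$. The only zero of $G_T$ is $\bar Y_T$. For every $T$, it lies outside $\Theta$ with positive probability. One therefore cannot demand that an exact root in $\Theta$ always exist.

### 4.2. The Predicted Score Needs an Integrability Condition

Let $X$ be standard Cauchy, and let $Y$ be an independent uniform sign. Take $\lambda_T=1$ and
$$
g(x,y;\theta)=y-\theta\{1+(1-y^2)x\},\qquad \phi(x,y)=|1+(1-y^2)x|.
$$
Then $g(X,Y;\theta)=Y-\theta$, $g_*^f=0$, $\phi(X,Y)=1$, and the second derivative in $\theta$ vanishes. So the printed assumptions hold, and (6) equals $1$. However,
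$$
G_T(\theta)=\bar Y_T-(1+C_T)\theta,\qquad C_T=\frac1T\sum_{t=1}^T(\tilde X_t-X_t).
$$
For every $T$, the variable $C_T$ is centered Cauchy with scale $2$ and is independent of $\bar Y_T$. The root lies in $\Theta$ with probability tending to one, and every sequence satisfying (4) has
$$
\sqrt T\,\hat\theta_T=\frac{\sqrt T\,\bar Y_T+o_p(1)}{1+C_T}\xrightarrow{d}\frac{\xi}{1+C_1},
$$
where $\xi$ is standard normal and independent of $C_1$. The limit has infinite absolute mean, so it is not Gaussian.

Here $\mathbb E[\phi(X,f(X))^s]=\mathbb E|1+X|^s$ is finite for every $0<s<1$. Thus no lower moment can replace the first moment in (3).

## A. Proof of the Main Result

*Proof of Theorem 3.7.*

**Step 1: Two limits.** Lemma B.1(i) and $T/N\to r$ give $\sqrt T(Q_N-P_T)g_*^f=O_p(1)$. Replacing $\lambda_T$ by $\bar\lambda$ therefore changes $\sqrt T\,G_T(\theta^*)$ by $o_p(1)$. Since $Pg_*=0$, the same lemma gives
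$$
\begin{aligned}
\sqrt T\,G_T(\theta^*)&=\sqrt T(P_T-P)(g_*-\bar\lambda g_*^f)+\bar\lambda\sqrt{T/N}\,\sqrt N(Q_N-P)g_*^f+o_p(1)\\
&\xrightarrow{d}\mathcal N\big(0,\;V+\bar\lambda^2r\operatorname{Cov}(g_*^f(X))\big).
\end{aligned} \tag{7}
$$
Let $J(\theta)=P\nabla g_\theta$, which is continuous on $\Theta$ by dominated convergence. Assumption 3.6 lets us apply Lemma B.1(ii) to $\nabla g_\theta$ and $\nabla g^f_\theta$. As $\lambda_T=O_p(1)$, differentiating (1) yields
$$
\eta_T:=\sup_{\theta\in\Theta}\|\nabla G_T(\theta)-J(\theta)\|\xrightarrow{p}0. \tag{8}
$$

**Step 2: One inequality.** For $\theta\in\Theta$, the fundamental theorem of calculus and Fubini's theorem give
$$
G(\theta)=\int_0^1J\big(\theta^*+s(\theta-\theta^*)\big)\,ds\;(\theta-\theta^*).
$$
Thus $G$ is continuous on $\Theta$, and as $\theta\to\theta^*$,
$$
G(\theta)=J\cdot(\theta-\theta^*)+o(\|\theta-\theta^*\|). \tag{9}
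$$
Integrating $\nabla G_T$ along the same segment and subtracting gives
$$
\|G_T(\theta)-G_T(\theta^*)-G(\theta)\|\le\eta_T\|\theta-\theta^*\|. \tag{10}
$$
By (9) and the invertibility of $J$, the ratio $\|G(\theta)\|/\|\theta-\theta^*\|$ is bounded away from zero on a punctured open ball around $\theta^*$. On the compact part of $\Theta$ outside that ball, it is continuous, and it is positive by Assumption 3.4. Hence $\|G(\theta)\|\ge c\|\theta-\theta^*\|$ on $\Theta$ for some constant $c>0$. With (10), this gives
$$
(c-\eta_T)\,\|\theta-\theta^*\|\le\|G_T(\theta)\|+\|G_T(\theta^*)\|\qquad\text{for all }\theta\in\Theta. \tag{11}
$$

**Step 3: Normality.** Let $\hat\theta_T$ satisfy (4). By (7), (8), and (11), $\hat\theta_T-\theta^*=O_p(T^{-1/2})$. Then (9) and (10) give, in turn,
$$
J\cdot(\hat\theta_T-\theta^*)=G(\hat\theta_T)+o_p(T^{-1/2})=-G_T(\theta^*)+o_p(T^{-1/2}).
$$
Multiplying by $\sqrt T J^{-1}$ and applying (7) proves (5).

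**Step 4: Existence.** Let $\hat\theta_T$ be a measurable minimizer of $\|G_T\|^2$ over $\Theta$. Since $\|G_T(\hat\theta_T)\|\le\|G_T(\theta^*)\|$, inequality (11) gives $\hat\theta_T\xrightarrow{p}\theta^*$. By (8) and continuity of $J(\cdot)$, we have $\nabla G_T(\hat\theta_T)\xrightarrow{p}J$. So with probability tending to one, $\hat\theta_T$ is interior to $\Theta$ and $\nabla G_T(\hat\theta_T)$ is invertible. On that event, the first-order condition
$$
\nabla G_T(\hat\theta_T)^\top G_T(\hat\theta_T)=0
$$
forces $G_T(\hat\theta_T)=0$. In particular, (4) holds. $\square$

## B. Lemmas

Call a family of measurable vector- or matrix-valued functions $(h_\theta)_{\theta\in\Theta}$ *regular* if $\theta\mapsto h_\theta(z)$ is continuous for every $z$ and $\sup_\theta\|h_\theta\|$ is integrable.

**Lemma B.1** (Limit laws by coupling). *Suppose Assumptions 3.1–3.3 hold.*

*(i) If $h(Z)$ and $k(X)$ are square-integrable vectors, then $\sqrt T(P_T-P)h$ and $\sqrt N(Q_N-P)k$ converge jointly in distribution to independent centered Gaussian vectors, with respective covariances*
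$$
\mathbb E\big[h(Z)^{\otimes2}/\bar\pi(a\mid X)\big]-(Ph)^{\otimes2}\qquad\text{and}\qquad\operatorname{Cov}(k(X)).
$$

*(ii) If $(h_\theta)$ is regular under the law of $Z$, then $\sup_\theta\|(P_T-P)h_\theta\|\xrightarrow{p}0$. If each $h_\theta$ depends only on $x$, the same holds with $Q_N$ in place of $P_T$.*

*Proof.* **The coupling.** Assumptions 3.1–3.2 and both conclusions depend only on the law of the observed data. By Assumption 3.3, that law is determined, round by round, by $\mathcal P$ and the policy. We may therefore generate the experiment as follows. Draw the unlabeled contexts, the vectors $(X_t,\{Y_t(b)\}_b)$, and uniform variables $U_t$ on $(0,1)$, all mutually independent. In round $t$, play $a$ if $U_t\le p_t$. Otherwise, use fresh randomness to draw from $\pi_t$ conditioned on $\mathcal A\setminus\{a\}$.

Put $q_t=\bar\pi(a\mid X_t)$. These variables are identically distributed and satisfy $q_t\ge\pi_{\min}-o_p(1)$, so $q_t\ge\pi_{\min}$ almost surely. Alongside $W_t=1\{U_t\le p_t\}/p_t$, define
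$$
\bar W_t=\frac{1\{U_t\le q_t\}}{q_t},\qquad \bar P_Th=\frac1T\sum_{t=1}^T\bar W_t\,h(Z_t).
$$
The pairs $(Z_t,\bar W_t)$ are i.i.d. and independent of the unlabeled contexts. They satisfy $\mathbb E[\bar W_t\mid Z_t]=1$ and $\mathbb E[\bar W_t^2\mid Z_t]=1/q_t$. The ordinary CLT and Lemma B.2 thus prove (i) and (ii) with $\bar P_T$ in place of $P_T$. It remains to bound $P_T-\bar P_T$.

**The error.** Let $D_t=W_t-\bar W_t$, so that $|D_t|\le1/\pi_{\min}$. Let $\mathcal G_t$ be generated by the unlabeled contexts, all variables from rounds before $t$, and $Z_t$. Then $p_t$ and $q_t$ are $\mathcal G_t$-measurable, while $U_t$ is independent of $\mathcal G_t$. By (2), Assumption 3.1, and bounded convergence,
$$
\mathbb E[D_t\mid\mathcal G_t]=0,\qquad \mathbb E D_t^2=\mathbb E\Big|\frac1{p_t}-\frac1{q_t}\Big|\le\frac{\mathbb E|p_t-q_t|}{\pi_{\min}^2}\to0. \tag{12}
$$
It follows that, for $j\in\{1,2\}$ and every $\psi\ge0$ with $P\psi<\infty$,
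$$
\mathbb E\big[|D_t|^j\psi(Z_t)\big]\to0. \tag{13}
$$
Indeed, the left side is at most $K\,\mathbb E|D_t|^j+\pi_{\min}^{-j}P(\psi1\{\psi>K\})$ for any $K>0$. Let $t\to\infty$ and then $K\to\infty$.

For (i), if $s<t$, both $D_sh(Z_s)$ and $h(Z_t)$ are $\mathcal G_t$-measurable. The cross terms therefore vanish by (12), and (13) gives
$$
\mathbb E\big\|\sqrt T(P_T-\bar P_T)h\big\|^2=\frac1T\sum_{t=1}^T\mathbb E\big[D_t^2\,\|h(Z_t)\|^2\big]\to0.
$$
For (ii), the triangle inequality and (13) give
$$
\mathbb E\sup_\theta\|(P_T-\bar P_T)h_\theta\|\le\frac1T\sum_{t=1}^T\mathbb E\Big[|D_t|\sup_\theta\|h_\theta(Z_t)\|\Big]\to0.
$$
Both conclusions now pass from $\bar P_T$ to $P_T$. $\square$

**Lemma B.2** (Classical uniform law). *Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $(m_\theta)_{\theta\in\Theta}$ be regular under their law. Set $\Delta_n(\theta)=n^{-1}\sum_{i\le n}m_\theta(\xi_i)-\mathbb Em_\theta(\xi_1)$. Then $\sup_\theta\|\Delta_n(\theta)\|\xrightarrow{p}0$.*

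*Proof.* Let $\omega_\delta$ be the supremum of $\|m_\theta-m_{\theta'}\|$ over $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\delta$. For a finite $\delta$-net $S\subset\Theta$, the law of large numbers gives
$$
\sup_{\theta\in\Theta}\|\Delta_n(\theta)\|\le\max_{\theta\in S}\|\Delta_n(\theta)\|+\frac1n\sum_{i=1}^n\omega_\delta(\xi_i)+\mathbb E\omega_\delta(\xi_1)\xrightarrow{p}2\,\mathbb E\omega_\delta(\xi_1).
$$
By uniform continuity and dominated convergence, $\mathbb E\omega_\delta(\xi_1)\to0$ as $\delta\downarrow0$. $\square$
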